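# Voting Bandits with a Random Dictator: A log log T Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

In voting bandits, $N$ agents vote on one shared arm in each of $T$ rounds. We study agents who have the same Bernoulli reward distributions, receive independent private rewards, and see the pulled arm, which is the vote of a random agent. The only way to object to the current favorite is then to make everyone pull another arm. We determine the optimal asymptotic regret, with its constant, for every growth rate of $N$. Voting is as good as pooling all rewards while $N=o(\log T/\log\log T)$. Beyond that size, the optimal regret per agent is $\Theta(\log\log T)$, however many agents there are. Plain greedy voting attains the optimal constant when $N$ is slightly larger than $\log T$, and gets worse as the electorate grows further. Finally, for polynomially many agents, the optimal regret has order $1$, $\log\log T$ or $\log T$, according to whether the tally, only the pulled arm, or nothing is made public.

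**Contents**

1. Introduction
2. Preliminaries
3. The Testing Threshold Has Three Regimes
4. Nominate-and-Veto: An Optimal Voting Strategy
5. Greedy Voting Is Optimal for a Nearly Logarithmic Electorate
6. Random Sampling Cannot Beat $\log\log T$
7. Publishing the Tally, the Arm, or Nothing
8. Conclusion

Appendix A. Missing Proofs

## 1 Introduction

When a group tries a policy, each member experiences it separately. A company that changes its software learns something at every desk. A town that reroutes its buses runs one experiment per commuter. A large group therefore collects a great deal of evidence from a few trials. This evidence is private, however, and members may see little of each other's opinions beyond the decisions that are taken. *How much of a group's evidence can its voting system put to use?*

[Kozik et al.] model repeated group decisions as *voting bandits*. Their main aggregator is the *random sampler*, or random dictator, which pulls the vote of a uniformly random agent. They show that if all agents receive the very same reward, the best regret per agent is that of a single-agent bandit. They also define an *i.i.d. setting*, in which the agents' rewards are independent copies, but do not ask for its optimal regret.

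In that setting each pull produces $N$ samples, so one might expect regret of order $1+(\log T)/N$. The obstacle is that agreeing with the best arm is free, while every objection that gets heard costs a round of regret.

**This work.** We find the optimal regret of the random sampler in the i.i.d. setting. Suppose the best arm has mean $q$, and consider an arm of mean $p<q$. The optimal number of pulls of this arm is asymptotically the number of samples that *one* agent needs to test $p$ against $q$ with false-alarm probability $1/(2N)$ and miss probability $T^{-1/N}$. The table gives three cases, with $\mathrm{kl}$ the Bernoulli relative entropy. Section 3 gives the formulas in between.

| Number of agents | Optimal number of pulls |
|---|---|
| $N\ll \ln T/\ln\ln T$ | $\ln T\,/\,(N\,\mathrm{kl}(p,q))$ |
| $\ln T/\ln\ln T\ll N\le(\ln T)^{1+o(1)}$ | $\ln\ln T\,/\,\mathrm{kl}(q,p)$ |
| $N\ge(\ln T)^{\beta_0}$, where $\beta_0=\ln(1/p)/\ln(q/p)$ | $\ln\ln T\,/\,\ln(q/p)$ |

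The first row is the Lai–Robbins bound for pooled data. In the second row the arguments of $\mathrm{kl}$ are reversed.

Our positive results are the following.

1. One strategy, which does not know the means, attains this number of pulls for every growth rate of $N$ (Theorem 4.3).
2. When $N\gg\ln T$, greedy voters who never explore pull the arm about $\ln\min\{N,T\}/\mathrm{kl}(q,p)$ times (Theorem 5.2). They are therefore optimal when $\ln T\ll N\le(\ln T)^{1+o(1)}$.

Our negative results are the following.

1. No consistent strategy does better, even if the aggregator may force exploration or choose the dictator adaptively (Theorem 6.2). In particular, no number of agents brings the regret below order $\ln\ln T$.
2. If the pulled arm is hidden, polynomially many agents cannot beat order $\ln T$. With a public tally, the same agents have bounded regret (Theorem 7.1).

### 1.1 Related Literature

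[Kozik et al.] give an $O(\log T)$ regret bound for two similar agents and two arms, using greedy votes and forced exploration (see Remark 5.3). [Lai and Robbins, 1985] determine the optimal constant for a single agent. We use their notion of consistency and their change of measure.

[Chang and Lu, 2023] study the closest model that we know. A fixed team sees the joint action, receives independent private rewards, and signals by departing from a schedule. They obtain $O(\log T)$ regret, and [Feng et al., 2026] extend the approach to heavy-tailed rewards. Signaling through actions was used earlier by [Boursier and Perchet, 2019] in bandits with collisions. In these works the cost of signaling does not change the order of the regret in $T$. We show that for a growing electorate it does, and we compute the effect exactly.

[Peres et al., 2020] consider agents who each hold one binary signal and act once. In their model the best rate of wrong actions is of order $1/t$, so that order $\log T$ mistakes are made. Our agents can buy stronger signals for everyone at once, and this lowers the cost to $\log\log T$. The importance of bounded likelihood ratios in social learning goes back to [Smith and Sørensen, 2000].

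[Banihashem et al., 2023] show that greedy agents who share one reward history suffer linear regret. With private histories, greedy voting resembles ensemble sampling [Lu and Van Roy, 2017], in which a random member of a set of perturbed models acts greedily. [Janz et al., 2024] and [Hwang and Oh, 2026] show that small ensembles suffice in linear bandits. An ensemble shares one reward stream, so it remains subject to the Lai–Robbins bound, while our voters are not.

Several of our tools are classical. The trade-off between error exponents in the critical regime is that of [Hoeffding, 1965]. Sending only rare, highly informative messages is the idea behind capacity per unit cost [Verdú, 1990] and censoring sensors [Rago et al., 1996]. The product structure of transcripts is the rectangle property of communication protocols [Kushilevitz and Nisan, 1997]. The waiting-time argument in Section 5 follows the style of [Agrawal and Goyal, 2012].

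## 2 Preliminaries

### 2.1 Voting Bandits in the I.I.D. Setting

There are $K\ge2$ arms, a known horizon $T$, and $N=N(T)\ge1$ agents. An *instance* is a vector $\mu\in(0,1)^K$ with a unique largest entry. In the analysis we call the best arm $1$, and write $\Delta_j=\mu_1-\mu_j$ and $\Delta=\min_{j\ne1}\Delta_j$.

In round $t$ every agent votes for an arm. The aggregator draws a *dictator* $I_t$ uniformly from $[N]$, independently of everything so far, and pulls her vote $A_t$. Each agent then receives her own independent Bernoulli$(\mu_{A_t})$ reward.

A *strategy* gives every agent a voting rule for each $T$. It may use $N$, $T$, the agent's index, and shared or private coins, but not $\mu$. Agents can pull any agreed arm by voting for it unanimously.

#### 2.1.1 Information Models

Every agent sees her own rewards. In the *public-arm model* she also sees $A_t$. This is the information used by the $\varepsilon$-greedy strategy of [Kozik et al.], and we work with it until Section 7. In the *hidden-arm model* she sees only her rewards. In the *public-tally model* she sees $A_t$ and the number of votes for each arm.

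#### 2.1.2 Regret

Let $n_j(T)$ be the number of pulls of arm $j$.

**Definition 2.1** (Regret). $\mathrm{Reg}_T(\mu)=\sum_{j\ne1}\Delta_j\,\mathbb E_\mu[n_j(T)]$.

In the terminology of [Kozik et al.], this is each agent's regret with respect to self. The social welfare regret is $N$ times as large.

**Definition 2.2** (Consistency). *A strategy is consistent if $\mathrm{Reg}_T(\mu)=o(T^\varepsilon)$ for every instance $\mu$ and every $\varepsilon>0$.*

#### 2.1.3 The Testing Threshold

A *test* on $n$ samples is a function $\phi:\{0,1\}^n\to[0,1]$, giving the probability that the test *fires*. We write $\mathbb P_p$ and $\mathbb E_p$ when the samples are i.i.d. Bernoulli$(p)$.

**Definition 2.3** (Testing Threshold). *For $0<p<q<1$, let $n^*(p,q)$ be the least $n$ for which some test on $n$ samples satisfies*
$$\mathbb E_p\phi\le\frac1{2N}\qquad\text{and}\qquad \mathbb E_q\phi\ge1-T^{-1/N}.$$
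*Set $\mathrm{Opt}_T(\mu)=\sum_{j\ne1}\Delta_j\,n^*(\mu_j,\mu_1)$.*

If all $N$ agents run such a test, then none fires with probability at least $1/2$ under $p$, and at most $1/T$ under $q$.

### 2.2 Notation and Standard Facts

Throughout, $L=\ln T$ and $\ell=\ln\ln T$. Limits are taken as $T\to\infty$ with $K$ and $\mu$ fixed, and implied constants may depend on both. We write $f\sim g$ when $f/g\to1$. Let
$$\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$
Let $S$ be the number of ones among $n$ samples. Besides Hoeffding's inequality, we use three facts.

- **(F1)** $\mathbb P_p(S\ge nx)\le e^{-n\,\mathrm{kl}(x,p)}$ for $x\ge p$. The same bound holds for $\mathbb P_p(S\le nx)$ when $x\le p$.
- **(F2)** $\mathbb P_p(S=k)\ge e^{-n\,\mathrm{kl}(k/n,p)}/(n+1)$.
- **(F3)** For $q>p$, a string with $k$ ones is $e^{n\,w_q(k/n)}$ times as likely under $q$ as under $p$. Here $w_q(x)=\mathrm{kl}(x,p)-\mathrm{kl}(x,q)$ is affine and increasing, with $w_q(q)=\mathrm{kl}(q,p)$ and $w_q(1)=\ln(q/p)$.

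## 3 The Testing Threshold Has Three Regimes

We first evaluate $n^*(p,q)$. The two lemmas that do so are stated in the stronger forms needed for the bandit problem.

**Definition 3.1** (Regimes). *Fix $0<p<q<1$. Along a sequence of horizons, we say that $N$ is in one of the following regimes, with benchmark $m=m(T)$.*

- ***Small:*** *$L/(N\ell)\to\infty$. Set $m=L/(N\,\mathrm{kl}(p,q))$.*
- ***Critical:*** *$L/(N\ell)\to\lambda\in(0,\infty)$. Let $\theta\in(p,q)$ be the unique solution of $\mathrm{kl}(\theta,q)=\lambda\,\mathrm{kl}(\theta,p)$. Set $\kappa=1/\mathrm{kl}(\theta,p)$ and $m=\kappa\ell$.*
- ***Large:*** *$L/(N\ell)\to0$ and $(\ln N)/\ell\to\beta\in[1,\infty]$. Let $\theta$ be the largest point of $[q,1]$ with $\mathrm{kl}(\theta,q)\le(\beta-1)w_q(\theta)$. Set $\kappa=1/w_q(\theta)$ and $m=\kappa\ell$.*

Every sequence of horizons has a subsequence in one of these regimes. It is therefore enough to prove our limit statements within a regime.

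**Lemma 3.2** (Too Few Samples). *Fix a regime and $\eta\in(0,1)$, and let $n=\lfloor\eta m\rfloor$. For every $q'\ge q$ close enough to $q$, there is $\varepsilon>0$ such that the following holds for large $T$.*

*(a) In the small regime, every event $G$ determined by $Nn$ samples and independent auxiliary randomness satisfies $\mathbb P_p(G)\le T^{1-\varepsilon}\,\mathbb P_{q'}(G)+o(1)$.*

*(b) In the other two regimes, any tests $\phi_1,\dots,\phi_N$ on $n$ samples with $\sum_i\mathbb E_p\phi_i\le\ell^2$ satisfy*
$$\prod_i(1-\mathbb E_p\phi_i)\le T^{1-\varepsilon}\prod_i(1-\mathbb E_{q'}\phi_i).$$

*Proof sketch.* Part (a) is the law of large numbers. In part (b), almost all of the tests fire very rarely under $p$. With so few samples, they cannot fire much more often under $q'$. The remaining tests are few, and each contributes only $O(n)$ to the logarithm of the ratio of the two products. The full proof is in Appendix A.1.

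For the other direction we use a one-sided binomial test.

**Definition 3.3** (Threshold Test). *The test $\phi_{n,r,\pi}$ observes $k$ ones among $n$ samples, draws $U$ uniformly from $[0,1]$, and fires if*
$$\mathbb P_r(S>k)+U\,\mathbb P_r(S=k)\le\pi .$$

This test fires with probability exactly $\pi$ when the mean is $r$. It is monotone in $k$, so it fires with probability at least $\pi$ when the mean is larger.

**Lemma 3.4** (Enough Samples). *Let $R=R(T)\ge1$ be real, and suppose that $R$, in place of $N$, is in a regime with benchmark $m$. Put $\pi=1-T^{-1/R}$ and*
$$\alpha(n)=\sup_{|r-q|\le1/L}\mathbb E_p\,\phi_{n,r,\pi}.$$
*For every $\varepsilon>0$ there are integers $n_0\le(1+\varepsilon)m$ and $n_1=O(m)$ such that $R\,\alpha(n_0)\to0$ and $R\,\alpha(n_1)=O(L^{-3})$.*

*Proof sketch.* For small $R$ the test fires only above a level between $p$ and $q$, and (F1) applies. For large $R$ it fires only above a level greater than $q$, where (F3) makes a false alarm much less likely than $\pi$. The full proof is in Appendix A.2.

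**Theorem 3.5.** *In each regime, $n^*(p,q)\sim m$. For every sequence $N(T)$, we have $n^*(p,q)=\Theta(L/N+\ell)$ and $n^*(p,q)\ge(1-o(1))\,\ell/\ln(q/p)$.*

*Proof.* Lemma 3.4 with $R=N$ gives $n^*\le(1+\varepsilon)m$ for large $T$.

Conversely, suppose that a test on at most $\lfloor\eta m\rfloor$ samples satisfies Definition 2.3. Padding it with ignored samples, we may assume that it has exactly that many. The event that none of $N$ independent copies fires has probability at least $1/2$ under $p$ and at most $1/T$ under $q$. For large $T$ this contradicts Lemma 3.2 with $q'=q$. Hence $n^*\sim m$.

The remaining claims hold in each regime. For the last one, use $\mathrm{kl}(\theta,p)\le w_q(q)\le w_q(1)$ in the critical regime and $w_q(\theta)\le w_q(1)$ in the large regime. □

In the large regime, $\beta=1$ gives $\theta=q$, and $\beta\ge\ln(1/p)/\ln(q/p)$ gives $\theta=1$. These are the last two rows of the table.

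## 4 Nominate-and-Veto: An Optimal Voting Strategy

The agents first agree cheaply on an arm that is very likely to be the best. They then give everyone a long opportunity to object. If the nominee is right, waiting for objections costs nothing.

**Notation.** Let
$$s=\lceil(L/N+\ell)^{3/4}\rceil,\qquad M=\lceil\exp(\ell^{4/3})\rceil,\qquad \bar n=\lceil L^2\rceil .$$
Set $R=N$ if $N\le L^2$, and $R=\min\{N,M\}/8$ otherwise. Let $\pi=1-T^{-1/R}$.

**Strategy: Nominate-and-Veto.**

*Nomination phase.*

- Pull every arm $s$ times. Each agent finds her empirically best arm, breaking ties by index.
- For $s$ rounds, each agent votes for that arm. The *nominee* $b$ is the arm pulled most often in these rounds, with ties broken by index.
- Pull $b$ another $M$ times. Agent $i$ records her average reward $r_i$ from these pulls.

*Veto phase.* For each arm $j\ne b$ in turn, pull $j$ once, set $n=1$, and proceed as follows.

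- Open *window* $(j,n)$. Agent $i$ *objects* if $\phi_{n,r_i,\pi}$ fires on her $n$ veto-phase rewards from $j$. Objectors vote for $j$ and the others vote for $b$.
- If $M$ rounds pass without a pull of $j$, then $j$ is *dismissed*.
- As soon as $j$ is pulled, increase $n$ by one and open the next window. If $n$ reaches $\bar n$, go to the fallback instead.

*Final phase.* Once every $j\ne b$ is dismissed, all agents vote for $b$ until the end.

*Fallback.* Pull every arm $\bar n$ more times. Each agent then votes until the end for the arm that was best for her on these pulls.

**Goal.** We show that the nominee is wrong so rarely that the length of the veto phase does not matter. We then show that each window hears from enough agents to make a wrong dismissal very unlikely. When the nominee is right, Lemma 3.4 bounds the number of windows.

**Lemma 4.1** (Accuracy of the Nomination). *$\mathbb P(b\ne1)\le\exp(-\Omega(\ell^{3/2}))$.*

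*Proof.* Call an agent wrong if her empirically best arm is not arm 1. Agents are wrong independently, each with probability $\delta\le Ke^{-s\Delta^2/2}$. If $b\ne1$, then at least $s/2$ of the $s$ polling rounds have a wrong dictator.

If $N\le L/\ell^2$, then $s\ge\ell^{3/2}$, and Markov's inequality bounds the probability by $2\delta$.

Otherwise $\ell^{3/4}\le s=O(\ell^{3/2})$. Either at least $s/4$ polling rounds repeat an earlier polling dictator, or at least $s/4$ distinct polling dictators are wrong. These events have probabilities at most
$$2^s(s/N)^{s/4}=e^{-\Omega(s\ell)}\qquad\text{and}\qquad 2^s\delta^{s/4}=e^{-\Omega(s^2)},$$
respectively. □

**Lemma 4.2** (Turnout of a Window). *For large $T$, a list of $M$ independent dictators contains at most $8R$ distinct agents. It contains at least $R$ distinct agents except with probability $e^{-\Omega(L^2)}$.*

*Proof.* The first claim holds because $\min\{N,M\}\le8R$. For the second, note that $M\ge L^4$ for large $T$.

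If $N\le L^2$, some agent is missing with probability at most $Ne^{-M/N}\le L^2e^{-L^2}$. Otherwise $R>L^2/8$, and each of the first $\lfloor4R\rfloor$ draws is new with conditional probability at least $1/2$. By Hoeffding's inequality, fewer than $R$ of them are new with probability $e^{-\Omega(R)}$. □

**Theorem 4.3.** *For every sequence $N(T)$ and every instance, Nominate-and-Veto has*
$$\mathrm{Reg}_T(\mu)\le(1+o(1))\,\mathrm{Opt}_T(\mu).$$

*Proof.* Assume that $N$ is in a regime, and let $m_j$ be the benchmark for $(p,q)=(\mu_j,\mu_1)$. Since $(\ln M)/\ell\to\infty$, the sequence $R$ is in the same regime, with the same benchmarks for large $T$.

Draw in advance each agent's veto-phase rewards from each arm. For each $j$ and each $n<\bar n$, also draw the list of $M$ dictators and the test coins for window $(j,n)$. Call $(j,n)$ *silent* if nobody on its list would object. This is defined whether or not the window is reached.

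Let $\mathcal E$ be the event that every list has at least $R$ distinct agents, and that every listed agent has $|r_i-\mu_b|\le1/L$. By Lemma 4.2 and Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le K\bar n\big(e^{-\Omega(L^2)}+2Me^{-2M/L^2}\big)=o(1/T).$$
So $\mathcal E^c$ contributes $o(1)$ to the regret. The rounds after the fallback's sampling contribute at most $TKe^{-\bar n\Delta^2/2}=o(1)$.

For the remaining regret, condition on the nomination phase and the lists, and suppose that $\mathcal E$ holds. The veto-phase rewards and the test coins are independent of this conditioning.

*Case $b\ne1$.* For large $T$, every listed agent has $r_i\le\mu_1$. The distinct agents listed for window $(1,n)$ therefore object independently, each with probability at least $\pi$. The window is silent with probability at most $(1-\pi)^R=1/T$. So arm 1 is dismissed with probability at most $\bar n/T$, and the final phase costs at most $\bar n$ in expectation.

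Nomination, vetoes and fallback sampling together last $O(\bar nM)=\exp(\ell^{4/3}+O(\ell))$ rounds. By Lemma 4.1, this case contributes $o(1)$.

*Case $b=1$.* The nomination phase costs at most $(K+1)s=o(L/N+\ell)$. Fix $\varepsilon>0$ and $j\ne1$, and take $\alpha,n_0,n_1$ from Lemma 3.4. Both integers are $O(L)$, hence less than $\bar n$.

Window $(j,n)$ fails to be silent with probability at most $8R\,\alpha(n)$. If it is silent, the veto phase pulls $j$ at most $n$ times. The expected number of such pulls is thus at most
$$n_0+n_1\cdot8R\,\alpha(n_0)+\bar n\cdot8R\,\alpha(n_1)\le(1+\varepsilon+o(1))\,m_j .$$
The fallback is reached only if some window $(j,n_1)$ is not silent. This has probability $O(L^{-3})$, so the fallback's $K\bar n$ sampling rounds contribute $o(1)$.

Summing over $j$, letting $\varepsilon\to0$, and applying Theorem 3.5 proves the claim. □

The same bound holds for arbitrary rewards in $[0,1]$ with means $\mu$. Each agent privately replaces a reward $x$ by a Bernoulli$(x)$ coin, as in [Agrawal and Goyal, 2012].

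## 5 Greedy Voting Is Optimal for a Nearly Logarithmic Electorate

When $N\ll L$, the level $\pi$ is close to 1, so an agent objects unless she is confident that the challenger is worse. When $N\gg L$, it is close to 0, so she objects only on unusually good evidence. Small electorates are thus optimistic about challengers, and large ones are pessimistic. This suggests that near $N=L$ the agents can take their averages at face value.

**Strategy: Greedy.** Every agent votes for an arm with her highest empirical mean. An arm that has never been pulled has empirical mean 1, and ties are broken by any rule. This is the $\varepsilon$-greedy strategy of [Kozik et al.] with forced exploration removed.

**Notation.** Give each agent an infinite tape of independent rewards for each arm. Let $\hat\mu_{i,j,n}$ be the average of the first $n$ entries of agent $i$'s tape for arm $j$, with $\hat\mu_{i,j,0}=1$. Let $N'=\min\{N,T\}$.

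**Lemma 5.1** (Persistent Averages). *Consider i.i.d. Bernoulli$(p)$ samples, with $p\in(0,1)$.*

*(a) For $x\in(0,1)$ with $x\ne p$, there is positive probability that all running averages lie strictly on the same side of $x$ as $p$.*

*(b) For $y\in(p,1)$, the first $n$ running averages are all at least $y$ with probability at least $e^{-n\,\mathrm{kl}(y,p)-o(n)}$.*

*Proof.* Let $S_v$ be the sum of the first $v$ samples.

(a) By symmetry assume $x<p$. By the strong law, there is $B>0$ such that $\inf_v(S_v-vx)>-B$ with positive probability. Require the sequence to start with $\lceil B/(1-x)\rceil$ ones and then to continue in this way.

(b) If $S_n\ge ny$, rotate the string so that it starts just after a minimizer of $S_v-vy$ over $0\le v<n$. All running averages of the rotated string are at least $y$. Rotations preserve probability, so the event has probability at least $\mathbb P_p(S_n\ge ny)/n$. Now apply (F2). □

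**Theorem 5.2.** *If $N/\ln T\to\infty$, then Greedy has*
$$\mathrm{Reg}_T(\mu)\sim\sum_{j\ne1}\frac{\Delta_j}{\mathrm{kl}(\mu_1,\mu_j)}\,\ln\min\{N,T\}.$$
*In particular, $\mathrm{Reg}_T(\mu)\sim\mathrm{Opt}_T(\mu)$ if also $N\le(\ln T)^{1+o(1)}$. If instead $N=o(\ln T)$, then $\mathrm{Reg}_T(\mu)=T^{1-o(1)}$.*

*Proof.* **Step 1. Upper bound.** Fix $x$ with $\max_{j\ne1}\mu_j<x<\mu_1$. Call agent $i$ *loyal* if $\hat\mu_{i,1,n}>x>\hat\mu_{i,j,n}$ for all $n\ge1$ and all $j\ne1$. By Lemma 5.1(a), this has some constant probability $2\gamma>0$. Let $\mathcal G$ be the event that at least $\gamma N$ agents are loyal. Then $T\,\mathbb P(\mathcal G^c)\le Te^{-2\gamma^2N}\to0$.

Call a pull of $j\ne1$ *high* if the dictator's current mean for $j$ is at least $x$, and *low* otherwise.

For each $n$, at most one pull of $j$ occurs while $j$ has exactly $n$ samples. It can be high only if some $i\in\{I_1,\dots,I_T\}$ has $\hat\mu_{i,j,n}\ge x$. This set has at most $N'$ members and is independent of the tapes. By (F1), the expected number of high pulls of $j$ is at most
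$$\sum_{n\ge0}\min\{1,N'e^{-n\,\mathrm{kl}(x,\mu_j)}\}=\frac{\ln N'}{\mathrm{kl}(x,\mu_j)}+O(1).$$

In a low pull, the dictator's mean for arm 1 is below $x$. Condition on tapes in $\mathcal G$, and let $f_n$ be the fraction of agents with $\hat\mu_{i,1,n}<x$. A round in which arm 1 has $n$ samples is a low pull with conditional probability at most $f_n$.

A loyal agent votes for arm 1 or for an arm that has never been pulled. So arm 1 stays at $n$ samples for at most $K$ rounds with a loyal dictator, and hence for at most $K/\gamma$ rounds in expectation. The expected number of low pulls on $\mathcal G$ is therefore at most
$$\frac K\gamma\sum_{n\ge1}\mathbb E f_n\le\frac K\gamma\sum_{n\ge1}e^{-n\,\mathrm{kl}(x,\mu_1)}=O(1).$$
Letting $x\uparrow\mu_1$ gives the upper bound.

**Step 2. Lower bound.** Fix $j\ne1$, $y\in(\mu_1,1)$ and $\eta\in(0,1)$. Let $n=\lfloor\eta\ln N'/\mathrm{kl}(y,\mu_j)\rfloor$. Call agent $i$ a *partisan* if $\hat\mu_{i,j,v}\ge y$ for $1\le v\le n$, and $\hat\mu_{i,k,v}<y$ for all $k\ne j$ and $v\ge1$. By Lemma 5.1, this has probability $\rho\ge(N')^{-\eta-o(1)}$.

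We have $N\rho\to\infty$ and $T\rho\ge T^{1-\eta-o(1)}$. So with probability $1-o(1)$ there are at least $N\rho/2$ partisans, and more than $n+K$ rounds have a partisan dictator.

While $j$ has at most $n$ samples, a partisan votes for $j$ or for an arm that has never been pulled. Hence $n_j(T)>n$ with probability $1-o(1)$. Now let $\eta\uparrow1$ and $y\downarrow\mu_1$. The comparison with $\mathrm{Opt}_T$ is Theorem 3.5 with $\beta=1$.

**Step 3. Small electorates.** With probability $((1-\mu_1)\mu_2)^N$, every agent's first reward is 0 from arm 1 and 1 from arm 2. On this event every empirical mean of arm 2 stays positive, so arm 1 is pulled at most once. Thus $\mathrm{Reg}_T(\mu)\ge\Delta(T-1)((1-\mu_1)\mu_2)^N$. □

**Remark 5.3.** The $\varepsilon$-greedy aggregator of [Kozik et al.] has $N=K=2$ and explores with probability $\min\{1,4c/t\}$. With probability $\Omega(T^{-2c})$ it never forces arm 1. The event in Step 3 then gives regret $\Omega(T^{1-2c})$. Their logarithmic bound (Theorem 6.5 there) therefore needs a lower bound on $c$. We do not use that theorem.

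## 6 Random Sampling Cannot Beat $\log\log T$

We turn to the matching lower bound. The usual argument compares the likelihood of all rewards under two instances. It gives nothing once $N\gg L$, since one pull of each arm then identifies the best arm. We compare the likelihood of the *pulls* instead. The difficulty is that a long run of agreement is free, and may reveal something about every agent.

The proof covers more than the random sampler. Call an aggregator *dictatorial* if in each round, using only the past pulls and its own coins, it either chooses an arm itself or names an agent and pulls her vote. This includes the Explore-First and $\varepsilon$-greedy aggregators of [Kozik et al.]. The agents may be told the aggregator's coins.

**Notation.** Fix $j\ne1$ and let $p=\mu_j$. Let $Z_i\in\{0,1\}^T$ be agent $i$'s tape of rewards for arm $j$. Let $\omega$ collect all coins and all tapes for the other arms. Given $\omega$, the transcript $H=(A_1,\dots,A_T)$ is a function of $Z_1,\dots,Z_N$.

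For a transcript $h$ that is possible given $\omega$, the agent named in each round is determined. Let $B_i^t(h)$ be the set of tapes for which agent $i$, when shown the pulls $h$, votes $h_u$ in every round $u\le t$ in which she is named. Put $\alpha_i(h)=1-\mathbb P_p(B_i^T(h))$. This is the probability mass of her tapes that the transcript rules out.

**Lemma 6.1** (Silence Must Be Paid For). *Given $\omega$, we have $H=h$ if and only if $Z_i\in B_i^T(h)$ for all $i$. Moreover, if $D=T-n_1(T)$, then*
$$\mathbb E_\mu\sum_i\alpha_i(H)\le2\,\mathbb E_\mu D .$$

*Proof.* By induction on $t$, the first $t$ pulls agree with $h$ exactly when $Z_i\in B_i^t(h)$ for all $i$. Only the named agent's set can change in round $t$, and the tapes are independent. So if agent $i$ is named in round $t$, then
$$\mathbb P_\mu(A_t=h_t\mid\omega,h_1,\dots,h_{t-1})=\frac{\mathbb P_p(B_i^t(h))}{\mathbb P_p(B_i^{t-1}(h))}.$$

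Let $d_t=\mathbb P_\mu(A_t\ne1\mid\omega,A_1,\dots,A_{t-1})$. Suppose that arm 1 was pulled whenever agent $i$ was named. Telescoping gives
$$\alpha_i(H)=1-\prod_{t:\ i\text{ named}}(1-d_t)\le\sum_{t:\ i\text{ named}}d_t .$$
At most $D$ agents are not of this kind, and each of them has $\alpha_i\le1$. Hence $\sum_i\alpha_i(H)\le D+\sum_td_t$. Finally, $\mathbb E_\mu\sum_td_t=\mathbb E_\mu D$. □

**Theorem 6.2.** *Take any sequence $N(T)$, any dictatorial aggregator, and any consistent strategy. For every instance,*
$$\mathrm{Reg}_T(\mu)\ge(1-o(1))\,\mathrm{Opt}_T(\mu)\ge(1-o(1))\sum_{j\ne1}\frac{\Delta_j}{\ln(\mu_1/\mu_j)}\,\ln\ln T .$$

*Proof.* The second inequality is part of Theorem 3.5. Suppose that the first fails. Pass to a subsequence on which $N$ is in a regime and $\mathrm{Reg}_T/\mathrm{Opt}_T$ tends to a limit below 1.

Fix $j\ne1$ and $\eta\in(0,1)$. Let $p=\mu_j$, $q=\mu_1$ and $n=\lfloor\eta m\rfloor$, and take $q'\in(q,1)$ and $\varepsilon$ from Lemma 3.2. Let $G=\{n_j(T)\le n\}$. We will show that $\mathbb P_\mu(G)\to0$.

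Let $\mu'$ be $\mu$ with $\mu_j$ raised to $q'$. The law of $\omega$ is the same under both instances. Since $\mathrm{Reg}_T(\mu')\ge(q'-q)(T-n)\,\mathbb P_{\mu'}(G)$, consistency gives
$$\mathbb P_{\mu'}(G)\le T^{-1+o(1)}. \tag{1}$$

The event $G$ is determined by $\omega$ and the first $n$ entries of each $Z_i$. In the small regime, Lemma 3.2(a) and (1) therefore give $\mathbb P_\mu(G)\to0$.

In the other regimes, $\mathbb E_\mu D\le\mathrm{Reg}_T(\mu)/\Delta=O(\ell)$. By Lemma 6.1 and Markov's inequality, $\sum_i\alpha_i(H)\le\ell^2$ except with probability $O(1/\ell)$.

Consider any $\omega$ and possible $h$ such that $h$ pulls $j$ at most $n$ times and $\sum_i\alpha_i(h)\le\ell^2$. Membership in $B_i^T(h)$ depends only on the first $n$ entries of the tape. Let $\phi_i$ be the indicator of its complement. Lemmas 6.1 and 3.2(b) give
$$\mathbb P_\mu(H=h\mid\omega)=\prod_i(1-\mathbb E_p\phi_i)\le T^{1-\varepsilon}\prod_i(1-\mathbb E_{q'}\phi_i)=T^{1-\varepsilon}\,\mathbb P_{\mu'}(H=h\mid\omega).$$
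Summing over these $h$, averaging over $\omega$, and using (1), we get
$$\mathbb P_\mu(G)\le O(1/\ell)+T^{1-\varepsilon}\,\mathbb P_{\mu'}(G)\to0 .$$

By Theorem 3.5, $\mathbb E_\mu n_j(T)\ge(\eta-o(1))\,n^*(\mu_j,\mu_1)$ for every $j\ne1$ and every $\eta<1$. This contradicts the choice of subsequence. □

## 7 Publishing the Tally, the Arm, or Nothing

We now keep the random sampler and change only what the agents see.

**Theorem 7.1.** *Fix an instance $\mu$, and let $\mu'$ be obtained by swapping arms 1 and 2.*

*(a) In the public-tally model, there is a strategy with $\mathrm{Reg}_T(\mu)\le2K+TKe^{-N\Delta^2/2}$.*

*(b) In the hidden-arm model, there is a strategy with $\mathrm{Reg}_T(\mu)=O(\ln T)$ for every $N$.*

*(c) In the hidden-arm model, every strategy has $\max\{\mathrm{Reg}_T(\mu),\mathrm{Reg}_T(\mu')\}=\Omega(\ln\min\{N,T\})$.*

*The strategies in (a) and (b) do not depend on $\mu$.*

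For $N\ge T^\delta$ with $\delta>0$, the optimal orders in the three models are therefore $1$, $\ln\ln T$ and $\ln T$.

*Proof.* (a) Pull each arm once. In round $K+k$, an agent votes for the first arm if arm $k$ paid her 1, and for the second arm otherwise. The tallies reveal the pooled average of every arm. From then on, everyone votes for the arm with the largest pooled average, breaking ties by index. Hoeffding's inequality gives the bound.

(b) The agents vote for the arms in cyclic order, one *sweep* every $K$ rounds, and attribute each reward to the scheduled arm. Let $d_v=\sqrt{2L/v}$. An agent *detects* an arm after the first sweep $v$ at which its average exceeds all her other averages by at least $4d_v$. She keeps to the schedule through sweep $10v$, and then votes for the detected arm forever.

Consider the process in which nobody ever leaves the schedule. Except with probability $2K/T^2$, every agent in $\{I_1,\dots,I_T\}$ has all her averages within $d_v$ of the true means after every sweep $v$.

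On this event, such an agent detects arm 1, at a sweep between $8L/\Delta^2$ and $v_1=\lceil72L/\Delta^2\rceil$. For large $T$ we have $v_1\le80L/\Delta^2$. So no dictator leaves the schedule through sweep $v_1$, and the real process agrees with this one until then. After sweep $10v_1$ only arm 1 is pulled. The regret is at most $10Kv_1+2K/T$.

(c) Let $\bar D$ be the larger of the expected numbers of suboptimal pulls under $\mu$ and under $\mu'$. Let $\rho=\min_j\mu_j/\mu_1\in(0,1)$.

Fix $t\le\min\{N,T\}$, and let $F$ be the event $I_t\notin\{I_1,\dots,I_{t-1}\}$. Let $\xi$ consist of $I_t$ and the agents' coins. Then $F$ is independent of $\xi$, and $\mathbb P(F)=(1-1/N)^{t-1}\ge1/e$.

The pull $A_t$ is a function $f(\xi,z)$ of $\xi$ and the dictator's first $t-1$ rewards $z$. Let $g_k(\xi)$ be the probability that $f(\xi,z)\ne k$ when $z$ is i.i.d. Bernoulli$(\mu_1)$. Since $g_1+g_2\ge1$, one of these has mean at least $1/2$. Suppose it is $g_1$, and work under $\mu$. The other case is the same with $\mu'$ and arm 2.

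On $F$, the earlier pulls do not depend on this dictator's rewards. So given $F$, $\xi$ and those pulls, her rewards are independent with means $\mu_{A_1},\dots,\mu_{A_{t-1}}$. If $D_t$ of those pulls are suboptimal, every string $z$ has at least $\rho^{D_t}$ times its probability under i.i.d. Bernoulli$(\mu_1)$.

Markov's inequality gives $\mathbb P(D_t>4e\bar D\mid F)\le1/4$. Hence
$$\mathbb P_\mu(A_t\ne1\mid F)\ge\mathbb E\big[\rho^{D_t}g_1(\xi)\mid F\big]\ge\tfrac14\rho^{4e\bar D}.$$
In either case, $\mathbb P_\mu(A_t\ne1)+\mathbb P_{\mu'}(A_t\ne2)\ge\rho^{4e\bar D}/(4e)$. Summing over $t$ gives $2\bar D\ge\min\{N,T\}\,\rho^{4e\bar D}/(4e)$, which forces $\bar D=\Omega(\ln\min\{N,T\})$. □

## 8 Conclusion

### 8.1 Summary of Results

With a random dictator and public pulls, the optimal regret in the i.i.d. Bernoulli setting is asymptotic to $\mathrm{Opt}_T(\mu)$, which has order
$$\frac{\ln T}{N}+\ln\ln T .$$
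The first term is the cost of collecting evidence. The second is the cost of making it known through pulls, and it disappears if the tally is published. Greedy voting has nearly linear regret for $N\ll\ln T$. It is optimal slightly above $\ln T$, and returns to logarithmic regret for polynomially large $N$.

### 8.2 Future Directions

Our constants are asymptotic for a fixed instance, and the lower-order terms vanish slowly. What is the optimal regret at moderate horizons, or in the worst case over gaps?

The lower bound uses bounded likelihood ratios and a unique best arm. How does the answer change for Gaussian rewards, where a single sample can be arbitrarily convincing? What happens with two best arms, when the choice between them is a free signal?

Finally, Theorem 7.1(c) is weak for small $N$. Can an electorate of polylogarithmic size achieve $o(\ln T)$ regret when the pulled arm is hidden?

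## A Missing Proofs

### A.1 Proof of Lemma 3.2

*Proof.* **Step 1. The small regime.** Here $Nn\sim\eta L/\mathrm{kl}(p,q)$. For $q'$ close to $q$, there is $\varepsilon>0$ with $Nn\,\mathrm{kl}(p,q')\le(1-2\varepsilon)L$ for large $T$.

By the weak law of large numbers, the log-likelihood ratio of $p$ to $q'$ on the $Nn$ samples is at most $(1-\varepsilon)L$ with $\mathbb P_p$-probability $1-o(1)$. The part of $G$ on which this holds has $\mathbb P_p$-probability at most $T^{1-\varepsilon}\mathbb P_{q'}(G)$. This proves (a).

**Step 2. Setup for (b).** Write $\alpha_i=\mathbb E_p\phi_i$ and $\pi_i=\mathbb E_{q'}\phi_i$. If some $\phi_i$ is identically 1, both products vanish. Otherwise let
$$e_i=\ln\frac{1-\alpha_i}{1-\pi_i}.$$
We must show that $\sum_ie_i\le(1-\varepsilon)L$. Put $C=\ln\frac{1-p}{1-q'}$. Every string is at most $e^{Cn}$ times as likely under $p$ as under $q'$, so
$$e_i\le\min\{Cn,\ -\ln(1-\pi_i)\}. \tag{2}$$

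**Step 3. The critical regime.** Let $k=\lfloor n\theta\rfloor$, and call $i$ *exceptional* if $\alpha_i>\mathbb P_p(S=k)/2$. By (F2) and $\kappa\,\mathrm{kl}(\theta,p)=1$, the number of exceptional indices is at most
$$2\ell^2/\mathbb P_p(S=k)\le L^{\eta+o(1)}.$$
By (2), they contribute $o(L)$ in total.

Every other index has $\mathbb E_p[\phi_i\mid S=k]\le1/2$. The law of the string given $S=k$ does not depend on the mean, so $1-\pi_i\ge\mathbb P_{q'}(S=k)/2$. By (2) and (F2), these indices contribute at most
$$N\ell\,\big(\eta\kappa\,\mathrm{kl}(\theta,q')+o(1)\big)=L\Big(\frac{\eta\kappa\,\mathrm{kl}(\theta,q')}{\lambda}+o(1)\Big).$$
The fraction equals $\eta$ at $q'=q$. It is therefore below 1 for $q'$ close to $q$.

**Step 4. The large regime.** We first find $x\in(q,1]$ such that
$$\eta\kappa\,w_q(x)<1,\qquad\text{and either } x=1 \text{ or } \eta\kappa\,\mathrm{kl}(x,q)>\beta-1. \tag{3}$$
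If $\eta\kappa\,w_q(1)<1$, take $x=1$. This always happens when $\beta=\infty$.

Otherwise, since $\kappa\,w_q(\theta)=1$, there is $x_0\in(\theta,1]$ with $\eta\kappa\,w_q(x_0)=1$. The maximality of $\theta$ gives $\mathrm{kl}(x_0,q)>(\beta-1)w_q(x_0)$, that is, $\eta\kappa\,\mathrm{kl}(x_0,q)>\beta-1$. Take $x$ slightly below $x_0$.

For $q'$ close to $q$, we have $q'<x$, and (3) still holds with $q'$ in place of $q$. Splitting according to whether $S\le nx$, (F3) gives
$$\pi_i\le e^{n\,w_{q'}(x)}\alpha_i+\mathbb P_{q'}(S>nx).$$
The first terms sum to at most $\ell^2L^{\eta\kappa\,w_{q'}(x)}$. The second terms vanish if $x=1$. Otherwise, by (F1), they sum to at most $L^{\beta-\eta\kappa\,\mathrm{kl}(x,q')+o(1)}$. So $\sum_i\pi_i\le L^{1-\delta}$ for some $\delta>0$ and all large $T$.

By (2), $e_i\le2\pi_i$ when $\pi_i\le1/2$, and $e_i\le2Cn\pi_i$ otherwise. Hence $\sum_ie_i\le2(1+Cn)L^{1-\delta}=o(L)$. □

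### A.2 Proof of Lemma 3.4

*Proof.* By Definition 3.3, if $\mathbb P_r(S\ge nx)>\pi$, then $\phi_{n,r,\pi}$ fires only on strings with at least $nx$ ones. We derive two bounds from this. In both, $x$ is fixed, $n\to\infty$, and the $o(1)$ terms are uniform over $|r-q|\le1/L$.

**Bound A.** Let $x\in(p,q)$, and suppose that
$$\limsup\frac{L/R}{n}<\mathrm{kl}(x,q).$$
By (F1), $\mathbb P_r(S<nx)<e^{-L/R}=1-\pi$ for large $T$. So the test fires only if $S\ge nx$, and
$$R\,\alpha(n)\le R\,e^{-n\,\mathrm{kl}(x,p)}.$$

**Bound B.** Let $x\in(q,1)$, and suppose that
$$\liminf\frac{\ln(R/L)}{n}>\mathrm{kl}(x,q).$$
By (F2), $\mathbb P_r(S\ge nx)>L/R\ge\pi$ for large $T$. So the test again fires only if $S\ge nx$. By (F3), its firing probability under $p$ is at most $\pi e^{-n\,w_r(x)}$. Hence
$$R\,\alpha(n)\le L\,e^{-n(w_q(x)-o(1))}.$$

**Choice of $n_0$.** In the small regime, take $n_0=\lfloor(1+\varepsilon)m\rfloor$. Choose $x$ so close to $p$ that $(1+\varepsilon)\mathrm{kl}(x,q)>\mathrm{kl}(p,q)$. Bound A applies, and it tends to 0 because $R\le L$ and $n_0/\ell\to\infty$.

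Next consider the critical regime, together with the large regime for $\beta=1$. In the latter, $\theta=q$ and we set $\lambda=0$. In both cases,
$$R=L^{1+o(1)},\qquad \kappa\,\mathrm{kl}(\theta,p)=1,\qquad \kappa\,\mathrm{kl}(\theta,q)=\lambda .$$
Take $n_0=\lfloor(1+\varepsilon)\kappa\ell\rfloor$, and choose $x\in(p,\theta)$ with $(1+\varepsilon)\kappa\,\mathrm{kl}(x,p)>1$. Since $\kappa\,\mathrm{kl}(x,q)>\lambda$, Bound A applies. It tends to 0 by the choice of $x$.

Finally, consider the large regime with $\beta>1$, so that $\theta>q$. We claim that $\mathrm{kl}(x,q)<(\beta-1)w_q(x)$ for all $x\in(q,\theta)$. This is trivial if $\beta=\infty$. Otherwise the difference of the two sides is convex in $x$, negative at $q$, and nonpositive at $\theta$, which proves the claim.

Choose $x\in(q,\theta)$ with $1/w_q(x)<(1+\varepsilon)\kappa$. Then choose $\kappa'$ slightly above $1/w_q(x)$, so that
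$$\kappa'<(1+\varepsilon)\kappa\qquad\text{and}\qquad\kappa'\,\mathrm{kl}(x,q)<\beta-1 .$$
Bound B applies with $n_0=\lfloor\kappa'\ell\rfloor$. It tends to 0 because $\kappa'w_q(x)>1$.

**Choice of $n_1$.** Unless $\beta=\infty$, we have $\ln R=O(\ell)$. In that case use Bound A with any fixed $x$ and $n_1=\lceil C(L/R+\ell)\rceil$. If $\beta=\infty$, use Bound B with any fixed $x$ and $n_1=\lceil C\ell\rceil$. In both cases $n_1=O(m)$, and a large enough constant $C$ gives $R\,\alpha(n_1)=O(L^{-3})$. □
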